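\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\E}{\mathbb{E}}

\title{\bf Nearly Tight Bounds on Generalized Peeling\\
for the $p$-Mean Densest Subgraph Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The $p$-mean densest subgraph problem asks for a subgraph maximizing $f_p$, the average $p$-th power of the degrees, or equivalently $M_p=f_p^{1/p}$. The algorithm GENPEEL of \citet{veldt} repeatedly deletes the node whose removal costs least. Its faster variant GENPEEL++, due to \citet{fan}, deletes the cheaper half of the nodes before recomputing the costs, and is known to approximate $f_p$ within $2(p+1)$ for $p\ge1$. We show that its worst-case ratio lies between $2p+0.61$ and $2p+1$ for every $p\geq 1$. The ratio is exactly $3$ at $p=1$, and it is $2p+1-O(1/p)$ as $p\to\infty$.

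\medskip
\noindent For $0<p<1$, GENPEEL has been used as a heuristic without a guarantee. We prove that for each such $p$ its ratio for $M_p$ is exactly $2(1+p)^{1/p}$ in the limit of large optimum, and that its worst-case ratio over all graphs is $2^{1+1/p}$ up to an additive absolute constant. In particular, the ratio is $2$ at $p=1$ but exceeds $4$ for every $0<p<1$. All our examples are simple unweighted graphs and work under every tie-breaking rule.
\end{abstract}

\section{Introduction}

Peeling is the most common way to look for a dense part of a large graph. One deletes the nodes one by one and returns the best set met along the way. The standard version, SIMPEEL, always deletes a node of minimum degree, and it approximates the maximum average degree within a factor $2$ \citep{charikar}.

\citet{veldt} replaced the average degree by the $p$-mean $M_p=f_p^{1/p}$ of the degrees. For $p>1$ SIMPEEL has no constant ratio, so they introduced GENPEEL. This algorithm has ``foresight'': it also charges a node for the damage its removal does to its neighbors. They showed that its ratio for $f_p$ is exactly $p+1$ when $p\ge1$. Keeping the charges up to date is expensive. \citet{fan} therefore proposed GENPEEL++, which sorts the nodes, deletes the first $c$ fraction of them, and only then recomputes. It uses $O(\log n)$ rounds on $n$ nodes, and they bounded its ratio by $(p+1)/(1-c)$. For their choice $c=1/2$ this is $2(p+1)$. At $p=1$ the same trade-off between ratio and shrinking rate appears in the batch algorithm of \citet{bahmani}. A different speedup, by lazy updates, is due to \citet{chekuri}.

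These results leave open how much accuracy is really lost by sorting only once per round. The analysis of \citet{fan} uses only the sets at which a round begins, whereas the algorithm inspects every intermediate set. In their experiments the two algorithms give similar answers, so one might hope that both have ratio $p+1$. We show that the published bound can be improved for every $p\ge1$, but at $c=1/2$ by an additive term of less than $1.39$.

Foresight has also been used when $0<p<1$: GENPEEL in the experiments of \citet{veldt}, and GENPEEL++ in those of \citet{fan}. In this range the problem is NP-hard \citep{chandra}. \citet{fan} proved that SIMPEEL approximates $M_p$ within $2^{1/p}$, and its exact ratio is $2$ \citep{chekuri,chandra}. For GENPEEL, \citet{chekuri} point out that no guarantee is known. We determine the guarantee, and it is worse than that of SIMPEEL throughout the range.

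\medskip
Our \textbf{contributions} are the following.
\begin{itemize}
\item For each $0<p<1$, the ratio of GENPEEL for $M_p$ is exactly $2(1+p)^{1/p}$ as the optimum tends to infinity. Over all graphs it lies between $2^{1+1/p}-48$ and $2^{1+1/p}$ (Theorem~\ref{thm:small}).

\item For $p\ge1$ and $q=1/(1-c)$, the ratio of GENPEEL++ for $f_p$ lies between $pq+q-q\ln q$ and $pq+1$. The upper bound is exact for $p=1$ and every $c$. For fixed $c\le1/2$ and large $p$ it is exact up to an additive $2/p$ (Theorem~\ref{thm:main}). The main tool is a construction that turns one bad round into a bad complete run (Lemma~\ref{lem:transfer}).

\item For fixed $p\ge1$, no choice of batch sizes, even an adaptive one, gives a constant ratio with $o(\log n)$ rounds (Theorem~\ref{thm:rounds}).
\end{itemize}

\section{Technical Preliminaries}

Graphs are simple, undirected and have at least one edge. For $v\in S\subseteq V$, let $d_v(S)$ be the number of neighbors of $v$ in $S$. For $p>0$ put
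\[
F(S)=\sum_{v\in S}d_v(S)^p,\qquad f_p(S)=\frac{F(S)}{|S|},\qquad M_p(S)=f_p(S)^{1/p}.
\]
A ratio $R$ for $f_p$ is thus a ratio $R^{1/p}$ for $M_p$. Write $\delta(x)=x^p-(x-1)^p$. The \emph{loss} of a node $v\in S$ is
\[
\Delta_v(S)=F(S)-F(S\setminus\{v\})=d_v(S)^p+\sum_{u\in N(v)\cap S}\delta(d_u(S)).
\]
For $x>1$, the number $\delta(x)$ lies between $px^{p-1}$ and $p(x-1)^{p-1}$. The function $\delta$ is nondecreasing if $p\ge1$, and it decreases strictly to $0$ if $p<1$.

\paragraph{The algorithms.}
Both algorithms start from $S=V$. GENPEEL repeatedly deletes a node of minimum current loss. In a \emph{round} of GENPEEL++ with parameter $c\in(0,1)$, the current set $S$ is sorted by increasing $\Delta_v(S)$, and the first $\lceil c|S|\rceil$ nodes are deleted one at a time. (Our proofs also work with $\max\{1,\lfloor c|S|\rfloor\}$.) We call every nonempty set met during a run a \emph{candidate}. The output is a candidate of maximum $f_p$. All upper and lower bounds below hold however ties are broken.

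\begin{fact}[\citealp{veldt}]\label{fact:basic}
Let $p\ge1$.
(i) If $v\in T\subseteq S$, then $\Delta_v(T)\le\Delta_v(S)$.
(ii) $\sum_{v\in S}\Delta_v(S)\le(p+1)F(S)$.
(iii) If $T$ maximizes $f_p$, then $\Delta_v(T)\ge f_p(T)$ for all $v\in T$.
\end{fact}

The next fact says that the Lov\'asz extension of a supermodular function is its concave closure.

\begin{fact}[\citealp{lovasz}]\label{fact:lovasz}
Let $\psi:\{0,1\}^N\to\mathbb R$ be supermodular and let $X$ be a random vector in $\{0,1\}^N$. Let $\tau$ be uniform in $[0,1]$, and let $X'_l$ be the indicator of $\tau<\E X_l$. Then $\E\psi(X)\le\E\psi(X')$.
\end{fact}

\section{Structure Properties of Losses and Decoys}

As in the tight example of \citet{veldt}, each of our graphs hides a power of a path behind a much larger and sparser graph, which we call the decoy. This section prepares the ingredients. The first lemma is for $p<1$. Its first bound is the minimum-degree estimate of \citet[Section~3]{fan}.

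\begin{lemma}\label{lem:mindeg}
Let $0<p<1$. Suppose that $d_v(S)=r\ge1$ and that all neighbors of $v$ have degree at least $r$ in $S$. Then $\Delta_v(S)\le2r^p$. If $r\ge2$, then also $\Delta_v(S)\le(1+p)(r+4)^p$.
\end{lemma}
\begin{proof}
Since $\delta$ decreases, $\Delta_v(S)\le r^p+r\delta(r)$. From $(r-1)^p\ge(r-1)r^{p-1}$ we get $\delta(r)\le r^{p-1}$, which gives the first bound. For $r\ge2$ we have $\delta(r)\le p(r-1)^{p-1}\le pr^p/(r-1)$, so
\[
\Delta_v(S)\le r^p\Big(1+p+\frac p{r-1}\Big)\le(1+p)\,r^pe^{p/(r-1)}.
\]
Finally, $e^{1/(r-1)}\le1+2/(r-1)\le1+4/r$.
\end{proof}

For the rest of this section $p\ge1$. We describe decoys by finitely many numbers.

\begin{definition}
A \emph{pattern} consists of a finite set $I$ of classes, masses $\mu_i>0$, and numbers $e_{ij}=e_{ji}\ge0$. For $i\in J\subseteq I$ put $g_i(J)=\sum_{j\in J}e_{ij}/\mu_i$. We require each \emph{degree} $g_i=g_i(I)$ to be positive. The \emph{density} of the pattern and the \emph{score} of class $i$ are
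\[
A=\max_{\emptyset\ne J\subseteq I}\frac{\sum_{i\in J}\mu_i\,g_i(J)^p}{\sum_{i\in J}\mu_i},
\qquad
\sigma_i=g_i^p+p\sum_{j\in I}\frac{e_{ij}}{\mu_i}\,g_j^{p-1}.
\]
A \emph{realization at scale $d$} is a graph partitioned into sets $V_i$, with sizes proportional to the $\mu_i$, in which every node of $V_i$ has exactly $de_{ij}/\mu_i$ neighbors in $V_j$.
\end{definition}

In a realization $C$ at scale $d$, every $v\in V_i$ satisfies
\begin{equation}\label{eq:score}
\Delta_v(C)=(dg_i)^p+\sum_j\frac{de_{ij}}{\mu_i}\,\delta(dg_j)=(\sigma_i+o(1))\,d^p\qquad(d\to\infty).
\end{equation}

\begin{lemma}\label{lem:density}
Every node set $Z$ in a realization at scale $d$ has $F(Z)\le Ad^p|Z|$.
\end{lemma}
\begin{proof}
Let $\nu_j=|Z\cap V_j|/|V_j|$ and $J_\tau=\{j:\tau<\nu_j\}$. Fix $i$, choose $v\in V_i$ uniformly, and list its neighbors class by class, in random order inside each class. By regularity, each entry of the list for class $j$ is uniform on $V_j$. Let $X_0$ indicate that $v\in Z$, and let $X_l$ indicate that the $l$-th entry is in $Z$.

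The function $\psi(X)=X_0(\sum_{l\ge1}X_l)^p$ has nondecreasing marginals, so it is supermodular. In Fact~\ref{fact:lovasz}, $\psi(X')$ equals $(dg_i(J_\tau))^p$ if $i\in J_\tau$ and $0$ otherwise. Multiplying by $|V_i|$ and summing over $i$ gives
\[
F(Z)\le d^p\,\E\sum_{i\in J_\tau}|V_i|\,g_i(J_\tau)^p\le Ad^p\,\E\sum_{i\in J_\tau}|V_i|=Ad^p|Z|.\qedhere
\]
\end{proof}

We also need realizations whose small subsets are sparse. They come from the usual union bound for random lifts.

\begin{lemma}\label{lem:lift}
Fix a pattern with rational data. For infinitely many integers $d$ there are an integer $\kappa$ and a number $\zeta>0$ with the following property. For every $N\geq 1$ there is a realization $C$ at scale $d$ on $\kappa N$ nodes in which every set $Z$ with $|Z|\le\zeta|C|$ spans at most $2|Z|$ edges.
\end{lemma}
\begin{proof}
Take $d$ such that all $de_{ij}/\mu_i$ are even integers. With large enough classes, biregular graphs between the classes and regular graphs inside them give a realization, on $\kappa$ nodes say. Replace each node by $N$ copies, and each edge by an independent uniformly random perfect matching between the copies of its ends. The result is again a realization at scale $d$.

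Let $1\le s\le N/(16\kappa)$. Any $2s$ given pairs are all edges with probability at most $(N-2s)^{-2s}\le(2/N)^{2s}$. Hence some $s$ nodes span at least $2s$ edges with probability at most
\[
\Big(\frac{e\kappa N}{s}\Big)^s\Big(\frac{es}4\Big)^{2s}\Big(\frac2N\Big)^{2s}=\Big(\frac{e^3\kappa s}{4N}\Big)^s<3^{-s}.
\]
These bounds sum to less than $1$, so $\zeta=1/(16\kappa^2)$ works.
\end{proof}

\section{Worst Cases of the Algorithms}

\subsection{The Cost of Foresight for $0<p<1$}

In this subsection $\OPT$ is the maximum of $M_p$, and $\ALG$ is the value of $M_p$ on the output of GENPEEL. We put $\lambda=(1+p)^{1/p}$, so that $2<\lambda<e$.

When $p<1$, a neighbor of very high degree adds almost nothing to a loss. Our example keeps the degrees in the dense part artificially high, and lowers each one just before that node is to be deleted. The timing is controlled by a long path, which the algorithm consumes from one end.

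Fix an integer $s\ge5$ and let $k=\lfloor\lambda(s-1)\rfloor-4\ge4$. Choose $\ell$ so large that $2k(1-2k/\ell)^{1/p}\ge2k-1$. Choose $D\ge k+4$ so large that
\begin{equation}\label{eq:eta}
\eta:=k\,\delta(D)<\min\{\delta(k+4),\ \delta(k)-\delta(k+1)\}.
\end{equation}
For $N\ge D$, the graph $W$ has the following parts and no other edges.
\begin{itemize}
\item \emph{Hubs} $z_1,\dots,z_{k+3}$. Each hub is joined to all nodes of $N$ private copies of the clique $K_s$.
\item Nodes $u_1,\dots,u_\ell$. Writing $u_{\ell+j}=z_j$, we join each $u_i$ with $i\le\ell$ to $u_{i+1},\dots,u_{i+k}$.
\item A path $x_1,x_2,\dots,x_{\ell D},y$. Each $x_j$ is also joined to $u_{\lceil j/D\rceil}$ and to $z_1,\dots,z_{k-2}$. The node $y$ is joined to all hubs.
\end{itemize}

\begin{lemma}\label{lem:order}
On $W$, GENPEEL begins by deleting
\[
x_1,\dots,x_D,\ u_1,\ x_{D+1},\dots,x_{2D},\ u_2,\ \dots,\ x_{\ell D},\ u_\ell .
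\]
At its turn each of these nodes is the unique node of minimum loss, and its loss is less than $(k+4)^p$.
\end{lemma}
\begin{proof}
We use induction along the list. Throughout, a clique node has loss at least
\[
s^p+(s-1)\delta(s)=(s-1)^p+s\,\delta(s)\ge(1+p)(s-1)^p\ge(k+4)^p .
\]
Put $\theta=(k+1)^p+\delta(k+1)$. Since $\delta(k+2)+\delta(k+3)\ge2p(k+3)^{p-1}\ge pk^{p-1}\ge\delta(k+1)$, we have $(k+4)^p\ge\theta+\delta(k+4)$.

Suppose that $x_j$ is next, and let $i=\lceil j/D\rceil$. Then $x_j$ has $k$ neighbors. Its successor on the path and $u_i$ have degree at least $k+1$, and the others are hubs, of degree at least $D$. So its loss is at most $k^p+2\delta(k+1)+\eta=\theta+\eta$. By \eqref{eq:eta}, every other node has larger loss:
\begin{itemize}
\item The node $u_i$ has degree at least $k+1$ and is adjacent to $x_j$. Its loss is at least $(k+1)^p+\delta(k)$.
\item A later node $x_{j'}$ has degree $k+1$. Its predecessor has degree at most $k+1$ and its successor at most $k+4$. Its loss is at least $\theta+\delta(k+4)$.
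\item Each remaining node is a clique node or has degree at least $k+4$. Its loss is at least $(k+4)^p$.
\end{itemize}

Suppose now that $u_i$ is next. Its neighbors are $u_{i+1},\dots,u_{i+k}$, all of degree at least $D$. So its loss is at most $k^p+\eta$. The node $x_{iD+1}$, if it exists, has degree $k$ and a neighbor of degree at most $k+4$. Every further node is a clique node or has degree at least $k+1$. Thus all nodes other than $u_i$ have loss at least $k^p+\delta(k+4)>k^p+\eta$.
\end{proof}

\begin{theorem}\label{thm:small}
Let $0<p<1$ and $\lambda=(1+p)^{1/p}$. The following hold for GENPEEL.
\begin{enumerate}
\item[(a)] Every graph has $\OPT\le2^{1+1/p}\ALG$. If $\OPT>2^{1+1/p}$, then also $\OPT\le2\lambda(\ALG+4)$.
\item[(b)] For every integer $s\ge5$ there is a graph with $\ALG\le s+2$ and $\OPT\ge2\lambda s-17$.
\item[(c)] There is a graph with $\OPT/\ALG\ge2^{1+1/p}-48$.
\end{enumerate}
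In particular, the supremum of $\OPT/\ALG$ over graphs with $\OPT\ge t$ tends to $2(1+p)^{1/p}$ as $t\to\infty$.
\end{theorem}
\begin{proof}
(a) Let $K$ be a subgraph with the largest possible minimum degree $k^*$. Every subgraph has average degree at most $2k^*$, and $M_p\le M_1$. So $\OPT\le2k^*$, as in \citet{chekuri}. Let $S$ be the candidate from which the first node of $K$ is deleted. That node has loss at least $(k^*)^p$, and hence so does every node of $S$. The minimum degree $r$ of $S$ therefore satisfies $1\le r\le\ALG$, and Lemma~\ref{lem:mindeg} gives $\OPT\le2k^*\le2^{1+1/p}r$. If $\OPT>2^{1+1/p}$, this forces $r\ge2$, and the lemma gives $k^*\le\lambda(r+4)$.

(b) Take $W$. All but $2k$ nodes of $\{u_1,\dots,u_\ell\}$ have $2k$ neighbors in this set. Hence
\[
\OPT\ge2k-1\ge2\lambda s-2\lambda-11>2\lambda s-17 .
\]
Let $Q$ be the set left after the deletions of Lemma~\ref{lem:order}. It consists of the hubs, the cliques and $y$. Charge each clique node with half of each of its clique edges and with its edge to a hub. Charge each hub with its edge to $y$. No node receives more than $(s+1)/2$, so every subset of $Q$ has average degree at most $s+1$. Each earlier candidate contains $Q$, and its number of additional edges is bounded independently of $N$. So for large $N$ every candidate has $M_p\le M_1\le s+2$.

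(c) If $2^{1/p}\le9\lambda$, the claimed bound is below $18e-48<1$. Otherwise let $s\ge5$ be the largest integer with $\lambda(s+4)<2^{1/p}$, that is, with $(1+p)(s+4)^p<2$. Add to $W$ a disjoint matching of $N'$ edges. Its nodes have loss $2>(k+4)^p$, so the run still begins as in Lemma~\ref{lem:order}.

Afterwards, suppose that what is left of $Q$ has a component with at least three nodes. Let $v$ have minimum degree $r$ in it. The component contains a clique node or is a star, so $r\le s$. If $r=1$, the loss of $v$ is at most $1+\delta(2)=2^p<2$. If $r\ge2$, it is at most $(1+p)(s+4)^p<2$ by Lemma~\ref{lem:mindeg}. So the matching is untouched until all degrees are at most $1$. Hence $\ALG\le1+o(1)$ as $N'\to\infty$. On the other hand, $\lambda(s+5)\ge2^{1/p}$ gives $\OPT\ge2^{1+1/p}-10\lambda-17>2^{1+1/p}-48$.
\end{proof}

\noindent\textbf{Remark}: The worst-case ratio lies between $2(1+p)^{1/p}>4$ and $2^{1+1/p}$, so it tends to $4$ as $p\uparrow1$. At $p=1$, GENPEEL coincides with SIMPEEL and has ratio $2$. The ratio is therefore discontinuous at $p=1$.

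\subsection{The Ratio of the Faster Peeling Algorithm when $p\ge1$}

Let $R(p,c)$ be the supremum, over all graphs, of $\max_Sf_p(S)$ divided by the value of $f_p$ on the output of GENPEEL++. Put $q=1/(1-c)$. The upper bound refines the proof of \citet{fan} by using two candidates instead of one.

\begin{lemma}\label{lem:upper}
For $p\geq 1$ we have $R(p,c)\le pq+1$.
\end{lemma}
\begin{proof}
Let $T$ be optimal and let $v$ be the first node of $T$ to be deleted. Let $S$ be the set at the start of that round, and let $U$ be the set just before $v$ is deleted. Then $|S|\le q|U|$. By the sorting and Fact~\ref{fact:basic}(i),(iii), every $u\in U$ has $\Delta_u(S)\ge\Delta_v(S)\ge f_p(T)$. Deleting the nodes of $S\setminus U$ one at a time and using Fact~\ref{fact:basic}(i) gives $\sum_{w\in S\setminus U}\Delta_w(S)\ge F(S)-F(U)$. With Fact~\ref{fact:basic}(ii) we obtain
\[
|U|\,f_p(T)\le\sum_{u\in U}\Delta_u(S)\le(p+1)F(S)-\big(F(S)-F(U)\big)=pF(S)+F(U).
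\]
Thus $f_p(T)\le pq\,f_p(S)+f_p(U)$, and both $S$ and $U$ are candidates.
\end{proof}

For a lower bound, one misleading round is not enough. Such a round removes only the ends of the hidden path, and it also spoils the decoy. We therefore use many decoys of rapidly decreasing size. Each is shielded by trees until the remains of the earlier ones have become sparse.

\begin{lemma}\label{lem:transfer}
Let $p\ge1$ and $Y>0$. Suppose that in a pattern of density $A$, the classes of score at least $Y$ carry at least a fraction $1-c$ of the total mass. Then $R(p,c)\ge Y/A$.
\end{lemma}
\begin{proof}
Call these classes \emph{high}. The density and the scores are continuous in the data. At the price of arbitrarily small changes in $A$ and $Y$, we may thus assume that the data are rational and that the high classes carry at least a fraction $(1-c)(1+2\eta)$ of the mass, for some $\eta\in(0,1)$.

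Fix $\varepsilon\in(0,1)$ and an integer $L$ with $L^p\ge4(p+1)Aq$. Next take $d$ from Lemma~\ref{lem:lift}, large in terms of everything fixed so far, with its $\kappa$ and $\zeta$. Put $D=Ld$. The number $n$ of nodes is chosen last, and $O(1)$ denotes a quantity bounded independently of $n$.

\medskip\noindent\emph{The dense part.}
Let $k=\lfloor\frac d2((1-\varepsilon)Y)^{1/p}\rfloor$ and $\ell=\lceil2k/\varepsilon\rceil$. The graph $T$ has nodes $1,\dots,\ell$, two of which are adjacent if they differ by at most $k$. Then $f_p(T)\ge(1-\varepsilon)(2k)^p$. In any nonempty subset of $T$, the smallest node $v$ has degree at most $k$, and node $v+j$ has degree at most $k+j$. So the loss of $v$ is at most
\begin{equation}\label{eq:end}
k^p+\sum_{j=1}^k\delta(k+j)=(2k)^p\le(1-\varepsilon)Yd^p .
\end{equation}

\medskip\noindent\emph{The decoys.}
Put $\alpha_0=1$ and $t_1=0$. For $i=1,\dots,\ell$ in turn, choose an integer $r_i\ge t_i$ and then an integer $t_{i+1}>r_i$, so large that
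\begin{equation}\label{eq:times}
\alpha_i:=\frac{(1-c)^{r_i}}{1+\eta}\quad\text{satisfies}\quad
\alpha_iD^{t_i+1}\le\frac\eta4\,\alpha_{i-1},
\qquad\text{and}\qquad(1-c)^{t_{i+1}}<\zeta\alpha_i .
\end{equation}
Let $C_i$ be a realization from Lemma~\ref{lem:lift} with $\alpha_in+O(1)$ nodes. Form $\Gamma_i$ by making each node of $C_i$ the root of its own complete $D$-ary tree of depth $t_i$. By \eqref{eq:times},
\begin{equation}\label{eq:tail}
\sum_{j>i}|\Gamma_j|\le\frac\eta2\,\alpha_in+O(1)\qquad(0\le i\le\ell).
\end{equation}
Let $G$ be the disjoint union of $T,\Gamma_1,\dots,\Gamma_\ell$ and enough isolated nodes to reach $n$ nodes. This is possible by \eqref{eq:tail} with $i=0$. All degrees in $G$ are at most $L'd$, where $L'$ does not depend on $d$ or $n$.

We claim that every node set $S$ satisfies
\begin{equation}\label{eq:all}
F(S)\le Ad^p|S|+F(T).
\end{equation}
To see this, delete the non-root tree nodes of $S$, deepest first. Each has degree at most $1$ when it is deleted, so its loss is at most $1+p(L'd)^{p-1}\le Ad^p$. Then apply Lemma~\ref{lem:density} to each $S\cap C_i$.

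\medskip\noindent\emph{The run.}
Let $S_t$ be the set after $t$ rounds, and call the passage from $S_t$ to $S_{t+1}$ round $t$. We only consider $t\le r_\ell+1$, for which $n_t:=|S_t|=(1-c)^tn+O(1)$. Regardless of ties, the sorting has two consequences for every threshold $\tau$.
\begin{enumerate}
\item[(S1)] If at most $n_{t+1}$ nodes have loss at least $\tau$ in $S_t$, then all of them survive round $t$.
\item[(S2)] If at least $n_{t+1}$ nodes have loss more than $\tau$ in $S_t$, then round $t$ deletes every node of loss at most $\tau$.
\end{enumerate}
Fix $i$. We show in two steps that $C_i\subseteq S_{r_i}$.

\emph{Rounds $t<t_i$.} By \eqref{eq:all}, $F(S_t)\le2Ad^pn_t$ for large $n$. By Fact~\ref{fact:basic}(ii), the number of nodes with loss at least $D^p$ is at most
\[
2(p+1)An_t/L^p\le(1-c)n_t/2\le n_{t+1}.
\]
So by (S1), a node survives the round if all its $D$ children are in $S_t$. By induction, $S_t$ contains all nodes of $\Gamma_i$ of depth at most $t_i-t$, for every $t\le t_i$. In particular $C_i\subseteq S_{t_i}$.

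\emph{Rounds $t_i\le t<r_i$.} Assume $C_i\subseteq S_t$, and let $\tau=\frac12d^p\min_j\sigma_j$. By \eqref{eq:score} and Fact~\ref{fact:basic}(i), all nodes of $C_i$ have loss at least $\tau$. A node of degree at most $\sqrt d$ has loss at most $d^{p/2}+p\sqrt d\,(L'd)^{p-1}<\tau$.

For $j<i$, \eqref{eq:times} gives $n_t\le\zeta|C_j|$, so $S_t\cap C_j$ spans at most $2|S_t\cap C_j|$ edges. Also, $S_t$ spans at most $n_t$ tree edges. Hence the nodes of $S_t$ outside $T\cup C_i\cup\bigcup_{j>i}\Gamma_j$ have total degree at most $6n_t$, and at most $6n_t/\sqrt d$ of them have loss at least $\tau$. Since $t+1\le r_i$, we have $n_{t+1}\ge(1+\eta)\alpha_in-O(1)$. By \eqref{eq:tail}, the total number of nodes with loss at least $\tau$ is at most
\[
\Big(1+\frac\eta2\Big)\alpha_in+\frac{6n_t}{\sqrt d}+O(1)
\le\Big(\frac{1+\eta/2}{1+\eta}+\frac{6q}{\sqrt d}\Big)n_{t+1}+O(1)\le n_{t+1}.
\]
By (S1), $C_i\subseteq S_{t+1}$. This proves $C_i\subseteq S_{r_i}$.

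\emph{Round $r_i$.} The high classes of $C_i$ contain at least $(1-c)(1+2\eta)|C_i|\ge n_{r_i+1}$ nodes. By \eqref{eq:score} and Fact~\ref{fact:basic}(i), they all have loss more than $(1-\varepsilon)Yd^p$. By \eqref{eq:end} and (S2), this round deletes a node of $T$ if any is left.

The $\ell$ rounds $r_1<\dots<r_\ell$ thus leave nothing of $T$. Every candidate that meets $T$ has at least $n_{r_\ell+1}$ nodes, so by \eqref{eq:all} its value is at most $Ad^p+o(1)$ as $n\to\infty$. A candidate that misses $T$ has value at most $Ad^p$, by the proof of \eqref{eq:all}. Therefore $R(p,c)\ge(1-\varepsilon)(2k)^p/(Ad^p)$. Now let $d\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $p\ge1$, $0<c<1$ and $q=1/(1-c)$. The ratio of GENPEEL++ for $f_p$ satisfies the following.
\begin{enumerate}
\item[(a)] $pq+q-q\ln q\le R(p,c)\le pq+1$.
\item[(b)] $R(1,c)=q+1$.
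\item[(c)] If $c\le1/2$ and $p$ is large enough in terms of $c$, then $R(p,c)\ge pq+1-2/p$.
\end{enumerate}
In particular, $2p+0.61<R(p,1/2)\le2p+1$ for all $p\ge1$, and $R(1,1/2)=3$.
\end{theorem}
\begin{proof}
The upper bound is Lemma~\ref{lem:upper}. For the lower bounds we apply Lemma~\ref{lem:transfer} to two patterns. Each has total mass $q$, so classes of mass $1$ carry a fraction $1-c$. Put $\gamma=q-1$. Entries $e_{ij}$ that are not listed are $0$.

(a), (b) Let $a>1$ solve $a^p+\gamma b^p=q$, where $b=(a-1)/\gamma$. Take a class $U$ of mass $1$ and a class $B$ of mass $\gamma$, with $e_{UU}=1$ and $e_{UB}=a-1$. Their degrees are $a$ and $b$. In the definition of $A$, the sets $\{U\}$, $\{B\}$ and $\{U,B\}$ give $1$, $0$ and $1$. So $A=1$, and
\begin{equation}\label{eq:two}
R(p,c)\ge\sigma_U=a^p+pa^{p-1}+p\gamma b^p=pq+a^p-pa^p\Big(1-\frac1a\Big).
\end{equation}
For $p=1$ this equals $q+1$. In general put $x=a^p\in(1,q)$. Since $1-1/a\le\ln a$, we get $\sigma_U\ge pq+x-x\ln x$. The function $x-x\ln x$ decreases on $[1,q]$, which proves (a).

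(c) Here $\gamma\le1$, and all asymptotics are for $p\to\infty$ with $c$ fixed. Put $\beta=p^{-1/2}<\gamma$ and
\[
w=1+\beta,\qquad Y=w+p\big(w^{1-1/p}+\gamma-\beta\big),\qquad h=\frac wY,\qquad x=h^{-1/p},\qquad a=Y^{1/p}.
\]
Then $hx^p=1$ and $ha^p=w$. Also $h=\Theta(1/p)$, and $x<a$ both tend to $1$. Take four classes $U_1,U_2,B_1,B_2$ with masses $h$, $1-h$, $\beta$ and $\gamma-\beta$, and with
\[
e_{U_1U_2}=hx,\qquad e_{U_1B_1}=h(a-x),\qquad e_{U_2B_2}=\gamma-\beta .
\]
The degrees are $g_{U_1}=a$, $g_{B_2}=1$, and
\[
g_{B_1}=\frac{h(a-x)}\beta=O(p^{-1/2}),\qquad
g_{U_2}=\frac{hx+\gamma-\beta}{1-h}\le1-\beta+O(1/p).
\]
So $g_{B_1}^p$ and $g_{U_2}^p$ are $O(e^{-\sqrt p})$.

If $J$ omits $U_1$ or $U_2$, then every $g_i(J)$ is at most $1$. Suppose that $J$ contains both, which have total mass $1$. Then $U_1$ contributes $1+\beta$ to $\sum_{i\in J}\mu_ig_i(J)^p$ if $B_1\in J$, and $1$ otherwise. The class $B_2$, if present, contributes its own mass. The other two classes contribute $O(e^{-\sqrt p})$. Hence $A\le1+O(e^{-\sqrt p})$.

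Both $U_1$ and $U_2$ have score at least $Y$, because $\sigma_{U_1}\ge a^p=Y$ and
\[
\sigma_{U_2}\ge\frac{p\,(hxa^{p-1}+\gamma-\beta)}{1-h}
=\frac{p\,(w^{1-1/p}+\gamma-\beta)}{1-h}=\frac{Y-w}{1-h}=Y .
\]
Finally, $w^{-1/p}\ge1-(\ln w)/p\ge1-\beta/p$ gives $Y\ge pq+w(1-\beta)=pq+1-1/p$. So $Y/A\ge pq+1-2/p$ for large $p$.
\end{proof}

\noindent\textbf{Remark}: For small $p$, the bound \eqref{eq:two} is closer to $pq+1$ than part (a) states. The table evaluates it at $c=1/2$, rounded down.
\begin{center}
\begin{tabular}{lcccc}
\toprule
& $p=1$ & $p=1.5$ & $p=2$ & $p=3$\\
\midrule
GENPEEL++, upper bound of \citet{fan} & 4 & 5 & 6 & 8\\
GENPEEL++, upper bound of Lemma~\ref{lem:upper} & 3 & 4 & 5 & 7\\
GENPEEL++, lower bound \eqref{eq:two} & 3 & 3.93 & 4.86 & 6.76\\
GENPEEL, exact ratio \citep{veldt} & 2 & 2.5 & 3 & 4\\
\bottomrule
\end{tabular}
\end{center}

\subsection{The Number of Rounds when $p\ge1$}

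We close with a short argument that the number of rounds cannot be reduced either. \citet{bahmani} showed that their particular threshold rule for $p=1$ can take $\Omega(\log n/\log\log n)$ passes on unweighted graphs, and $\Omega(\log n)$ on weighted graphs. We allow any rule. In an \emph{$r$-round run}, each of at most $r$ rounds sorts the current set by loss and deletes a prefix one node at a time, and the last round deletes everything. The prefix lengths may be chosen with full knowledge of the graph.

\begin{theorem}\label{thm:rounds}
Fix $p\ge1$. For all integers $r\ge1$ and $D\ge3$ there is a graph on at most $3D^{r+2}$ nodes on which every $r$-round run has ratio $\Omega_p(D)$ for $f_p$. Hence a constant ratio requires $\Omega(\log n)$ rounds.
\end{theorem}
\begin{proof}
Take a complete $D$-ary tree of depth $r+2$ and a disjoint clique $K_{k+1}$ with $k=\lfloor D/3\rfloor$. A clique node always has loss at most $(p+1)k^p\le(2k)^p<D^p$. So it is sorted before every tree node that still has its $D$ children. By induction on $t$, a candidate of the $t$-th round that meets the clique contains all tree nodes of depth at most $r+2-t$. It therefore has at least $D^2$ nodes, and the clique contributes at most $(k+1)k^p/D^2\le D^{p-1}$ to its value. A forest has average degree below $2$, so the tree contributes at most $2(D+1)^{p-1}$ to the value of any candidate. Thus every candidate has $f_p\le3(D+1)^{p-1}$, while the clique has $f_p=k^p$.
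\end{proof}

\section{Conclusion}

For $p\ge1$, halving the graph between updates raises the worst-case ratio for $f_p$ from $p+1$ to within $0.39$ of $2p+1$, and a logarithmic number of updates is necessary for any constant ratio. For $0<p<1$, foresight makes the worst case worse: the ratio for $M_p$ grows from $2$ to $2(1+p)^{1/p}$ when the optimum is large, and to $2^{1+1/p}-O(1)$ in general. Two questions remain open. We have not determined $R(p,c)$ exactly for any fixed $p>1$. Also, our results for $p<1$ concern GENPEEL only, and we do not know the ratio of GENPEEL++ in that range.

\end{document}
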